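# The Price of Reaching Beyond the Seller's Neighbours in Combinatorial Auctions over Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-mechanisms turn a classical auction into one in which buyers invite each other over a social network. Fang, Zhang, Liu and Khoussainov show that theirs, applied to a welfare-maximising auction, achieve the optimal welfare of the seller's neighbours. We ask how far this guarantee can be improved by deterministic, incentive compatible, individually rational and non-deficit mechanisms for general monotone valuations.

Suppose a mechanism always keeps a $1-\epsilon$ fraction of the neighbours' optimal welfare, where $\epsilon\le 1/3$. Let $j$ be an outside buyer reachable from $k\ge2$ neighbours. On every network, with at least $2\lceil\log_2k\rceil+2$ items, the worst-case welfare is at most an $O(\epsilon e^{50\epsilon k}\log k)$ fraction of $j$'s value. If the $k$ neighbours invite $j$ directly and $k\le1/\epsilon$, a new mechanism matches this, so the best fraction is $\Theta(\epsilon\log k)$. If $j$ is invited directly and is the only outside buyer, a constant fraction becomes possible at $k=\Theta(\epsilon^{-1}\log\epsilon^{-1})$. For $\epsilon=0$, two items already force the fraction to be zero. We also show that the meta-mechanism MetaMSN-m does not preserve incentive compatibility.

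## 1 Introduction

In an auction over a social network, the seller knows only her neighbours and relies on invitations to reach everybody else. Invited buyers compete with those who invite them. A mechanism must therefore make it optimal both to bid truthfully and to pass the information on (incentive compatibility, IC). It must also respect individual rationality (IR) and non-deficiency (ND).

The usual welfare benchmark in this area is the VCG auction among the seller's neighbours [2, 3, 4]. Fang, Zhang, Liu and Khoussainov [1] bring it to combinatorial auctions. Their meta-mechanisms MetaMSN and MetaMSN-m meet it whenever the classical mechanism maximises welfare [1, Thms. 2 and 8]. However, the seller can also meet this benchmark by ignoring the network.

With one item, much more is possible. The allocation rule of IDM [2] achieves at least the value of every buyer whom no single other buyer can cut off from the seller. This suggests the following question: *in a combinatorial auction, can the guarantee be extended to a buyer outside the neighbourhood if she is connected well enough, and at what cost?*

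Call a mechanism **$\epsilon$-safe** if it always achieves a $1-\epsilon$ fraction of the neighbours' optimal welfare. The **share** of an outside buyer is the largest fraction of her value that the social welfare is guaranteed to reach.

**Contributions.** All bounds concern deterministic IC, IR and ND mechanisms for general monotone valuations.

1. *A limit on every network.* If $k\ge2$ neighbours can reach an outside buyer and there are at least $2\lceil\log_2k\rceil+2$ items, her share under any $\epsilon$-safe mechanism is at most $96\,\epsilon\,e^{50\epsilon k}\log_2(k+1)$ (Theorem 5). This holds even for mechanisms tailored to the network.
2. *Matching mechanisms.* For $0<\epsilon\le1/3$, one $\epsilon$-safe mechanism gives a share of at least $(1-\epsilon)\min\{1,\epsilon\ln k\}$ to every outside buyer invited directly by $k\ge2$ neighbours (Theorems 7 and 8). With a single outside buyer, $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ inviters are necessary and sufficient for a constant share (Theorem 9).
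3. *The guarantee of [1] cannot be extended by even one buyer.* With two items, at least two neighbours and $\epsilon=0$, every outside buyer has share zero. If the other outside buyers have no value, she cannot buy both items at any price, for almost every profile in which the neighbours' welfare exceeds a constant (Theorem 11).

We also give a five-buyer counterexample to the claim [1, Thm. 6] that MetaMSN-m preserves IC (Proposition 12).

**Related work.** The closest impossibility result is due to Zhang, Zhao and Chen [3, Prop. 4.7], who show that no IC, IR and ND mechanism approximates the welfare of the whole network. Their example is a path, on which one buyer cuts off the other. It does not apply to well-connected buyers, for whom the single-item loss disappears.

Li, Hao and Zhao [5] characterise IC for one item. Guo et al. [6] study monotone allocation rules for unit-demand buyers of identical items and for single-minded buyers with public bundles. Liu, Lian and Zhao [4] obtain the neighbourhood guarantee for identical items with diminishing marginal values. Li et al. [7] assemble combinatorial auctions from single-item ones. Zhang et al. [8] use randomisation to approximate welfare for bounded values, with an additive error. We know of no earlier published trade-off between the neighbourhood guarantee and the share of an outside buyer.

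Several of our tools are borrowed. Lemma 1(a) is weak monotonicity [10], and Lemma 10 is in the spirit of the characterisations in [9, 10]. Near-optimal truthful auctions that are not affine maximisers appear in [11], and global reserve prices in [12]. Our thresholds draw on both ideas. The rule that picks an outside winner adapts IDM. The harmonic sums arise as they do in the potential of Hart and Mas-Colell [13].

## 2 Preliminaries

We use the model of [1]. A seller $s$ has a set $I$ of $m$ items. Each buyer $i$ has a monotone valuation $v_i\colon2^I\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, and a set $r_i$ of out-neighbours in a directed graph $G$. The buyers in $R:=r_s\neq\emptyset$ are the *neighbours*, and all others are *outsiders*.

A buyer reports a valuation and invites a subset of $r_i$. She *joins* if a path of invitations leads to her from $s$. A mechanism maps the reports of those who join to disjoint bundles $x_i$ and payments $p_i$. The others get and pay nothing. Buyer $i$'s utility is $v_i(x_i)-p_i$, and we call $-p_i$ her *reward*. The social welfare is $\mathsf{SW}=\sum_iv_i(x_i)$. All mechanisms are deterministic, and we require three properties.

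1. **IC:** reporting $v_i$ and inviting all of $r_i$ is a dominant strategy.
2. **IR:** a truthful buyer has non-negative utility.
3. **ND:** $\sum_ip_i\ge0$.

Let $W(v)$, or simply $W$, be the optimal welfare obtainable from the neighbours. Let $W_{-i}=W(v_{-i})$ be the same without neighbour $i$.

**Definition 1.** A mechanism is *$\epsilon$-safe* if $\mathsf{SW}\ge(1-\epsilon)W$ at every truthful profile. The *share* of an outsider $j$ in $G$ is the largest $\lambda$ such that $\mathsf{SW}\ge\lambda v_j(I)$ at every truthful profile on $G$.

For $\epsilon\le1/2$, an $\epsilon$-safe mechanism with share $\lambda$ achieves a $\lambda/3$ fraction of the optimal welfare of $R\cup\{j\}$, since that optimum is at most $W+v_j(I)$. It cannot guarantee a fraction above $\lambda$. The share therefore measures how well the benchmark can be enlarged by $j$.

**Definition 2.** A neighbour is an *inviter* of an outsider $j$ if she has an edge to $j$. She is a *sponsor* of $j$ if she has a path to $j$ whose other vertices are all outsiders.

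Every inviter is a sponsor. Our impossibility results use IC, IR, ND and safety only on $G$ and on networks obtained from it by deleting edges that leave buyers. They remain true when items are added, because all valuations can ignore the extra items.

We write $[S:x]$ for the valuation worth $x$ on supersets of $S$ and $0$ elsewhere, and call it a *bid*. The symbol $\vee$ denotes the pointwise maximum. Also $x^+=\max\{x,0\}$ and $H_d=1+\frac12+\dots+\frac1d$.

## 3 The Limit of Safe Mechanisms

### 3.1 Method

Fix a network $G$, an outsider $j$, and an IC, IR, ND and $\epsilon$-safe mechanism. Let $K\subseteq R$ contain all sponsors of $j$, with $k=|K|\ge2$. Buyers outside $K\cup\{j\}$ have the zero valuation, so a *profile* $v$ lists only the valuations of $K$. We need the following terms.

- **Situation $(C,t)$.** For $C\subseteq K$ and $t>0$, delete all edges leaving $K\setminus C$ and give $j$ the valuation $[I:t]$. If $C=K$, the network is $G$. If $C=\emptyset$, then $j$ does not join.
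- **Local profile.** A profile is *$(C,t)$-local* if $j$ does not receive $I$ in that situation. Then all welfare comes from $K$, and it lies between $(1-\epsilon)W$ and $W$. In a non-local profile, nobody but $j$ receives an item.
- **Bundles $S_i$ and $T_i$.** Let $q=\lceil\log_2k\rceil$ and give the members of $K$ distinct codes $c(i)\in\{0,1\}^q$. There are $2q+2$ items: $\alpha$, $\beta$, and $(h,0),(h,1)$ for $1\le h\le q$. Put $S_i=\{\alpha\}\cup\{(h,c_h(i)):1\le h\le q\}$ and $T_i=I\setminus S_i$. Among these bundles, *the only disjoint pairs are the pairs $S_i,T_i$.*
- **Flat profile.** In the flat profile $y$, every $i\in K$ has valuation $[S_i:y]$.
- **Leader.** Let $0<z_i\le L/2$ for all $i\in K$. For $a\ne b$, the profile $\langle a,b,z,L\rangle$ gives $a$ the valuation $[T_b:L-z_b]$ and every other $i$ the valuation $[S_i:z_i]$. It has $W=L$ and does not depend on $z_a$. Buyer $a$ *leads at $(z,L)$* if this profile is local for some $b\neq a$.

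We restore the edges of $K$ one buyer at a time, while keeping a local profile whose level $L$ is far below $t$. A leader who gains her edges could still hide them, so the level need rise only by the reward she is offered. The lead can then pass to the next buyer at the cost of a factor $1+O(\epsilon)$. All rewards come out of $j$'s payment, so a good order makes their sum logarithmic in $k$. If $j$'s payment is too large for this accounting, then she loses with a smaller bid, and we restart at a smaller scale.

### 3.2 Analysis

The first lemma holds for any set of items.

**Lemma 1.**

(a) *If $v$ is $(C,t)$-local, $i$ receives $A$, and $v_i'(A)>v_i(A)$, then $(v_i',v_{-i})$ is $(C,t)$-local.*

(b) *If $v$ is not $(C,t_0)$-local and $t>t_0$, then $v$ is not $(C,t)$-local. In situation $(C,t)$, the rewards of the members of $K$ are non-negative and sum to at most $t_0$.*

(c) *Let $i\in C$. Suppose that $v$ is $(C\setminus\{i\},t)$-local and $i$ receives $A$. Suppose that some $(u_i,v_{-i})$ is not $(C,t)$-local and gives $i$ reward $\rho$. If $v_i'(A)>v_i(A)+\rho$, then $(v_i',v_{-i})$ is $(C,t)$-local.*

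*Proof.* (a) Let $p$ and $p'$ be $i$'s payments at the two profiles. If the second is not local, she receives nothing there. IC then gives $v_i(A)-p\ge-p'\ge v_i'(A)-p$, a contradiction.

(b) The same two inequalities, applied to $j$, show that she still receives $I$ when she bids $t$. By IC she pays no more than with bid $t_0$, which by IR is at most $t_0$. Everybody else receives nothing and so has a non-negative reward by IR. ND bounds the sum.

(c) Suppose not. Then $i$ with valuation $v_i'$ receives nothing. Her reward is at most $\rho$, since otherwise type $u_i$ would imitate her. By reporting $v_i$ and inviting nobody she obtains $A$, at a price of at most $v_i(A)$ by IR. This gives her utility above $\rho$, contradicting IC. ∎

In the next two lemmas the situation is fixed, $0<\epsilon\le1/6$, and $\gamma:=e^{10\epsilon}$. In a local profile $\langle a,b,z,L\rangle$, buyer $a$ receives a superset of $T_b$, because otherwise the welfare is at most $L/2$. By Lemma 1(a), *a buyer who leads at $(z,L)$ also leads at $(z,L')$ for every $L'>L$.*

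**Lemma 2.** *Suppose some buyer leads at $(z,L)$ and $3\epsilon\gamma L\le z_i\le L/2$ for all $i\in K$. Then every $c\in K$ leads at $(z,\gamma L)$.*

*Proof.* Let $\langle a,b,z,L\rangle$ be local. We may assume $c\ne a$. Each change below strictly raises a buyer's value for the bundle she currently receives. By Lemma 1(a), every profile we reach is local.

**Changing the partner.** Put $\eta=\epsilon L$ and change $a$'s valuation to
$$[T_b:L-z_b+\eta]\vee[T_c:L-z_c+3\eta].$$
Safety gives welfare at least $(1-\epsilon)(L+3\eta)>L+\eta$. If $a$'s value is zero or comes from her first bid, the welfare is at most $L+\eta$. So she receives a superset of $T_c$ and values it at $L-z_c+3\eta$. Change her valuation to $[T_c:L-z_c+4\eta]$. This shows that $\langle a,c,z,L_1\rangle$ is local for $L_1=(1+4\epsilon)L$.

**Passing the lead.** Now put $\eta=\epsilon L_1$, so that $z_i\ge3\eta$ for all $i$. We make four changes.

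1. Give $a$ the valuation $[T_c:L_1-z_c+\eta]\vee[S_a:z_a-\eta]$. Assigning $T_c$ to $a$ and $S_c$ to $c$ yields $L_1+\eta$. Every other allocation yields at most $L_1-2\eta$. By safety, $c$ receives $S_c$.
2. Give $c$ the valuation $[S_c:z_c+\eta]\vee[T_a:L_1-z_a+5\eta]$. Assigning $S_a$ to $a$ and $T_a$ to $c$ yields $L_1+4\eta$. Every other allocation yields at most $L_1+2\eta<(1-\epsilon)(L_1+4\eta)$. So $a$ receives $S_a$.
3. Give $a$ the valuation $[S_a:z_a]$. Then $c$ receives a superset of $T_a$, since otherwise the welfare is at most $L_1/2+\eta$. She values it at $L_1-z_a+5\eta$.
4. Give $c$ the valuation $[T_a:L_1-z_a+6\eta]$.

The last profile is $\langle c,a,z,(1+6\epsilon)L_1\rangle$, and $(1+4\epsilon)(1+6\epsilon)\le\gamma$. ∎

**Lemma 3.** *If the flat profile $y$ is local and $12\epsilon\gamma^ky\le y'\le y$, then some buyer leads at $(y'\mathbf 1,4\gamma^ky)$.*

*Proof.* By safety, some $a$ receives a superset of $S_a$. Pick $b\ne a$ and change $a$'s valuation to $[S_a:3y/2]\vee[T_b:2y]$. The profile stays local and has $W=3y$, so $a$ receives a superset of $T_b$. Changing her valuation to $[T_b:3y]$ shows that she leads at $(y\mathbf 1,4y)$.

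A leader's own coordinate of $z$ does not enter the profile, so we may reset it to $y'$. Do so, pass the lead by Lemma 2 to a buyer whose coordinate is still $y$, and repeat. There are $k-1$ passes. Each starts from a level in $[4y,4\gamma^{k-2}y]$, so the hypothesis of Lemma 2 holds throughout. ∎

**Lemma 4.** *For $0\le\ell\le k$ and $i\in C\subseteq K$, let $\omega_\ell(C,i)\ge0$ satisfy $\sum_{i\in C}\omega_\ell(C,i)\le1$. Then $K$ has an ordering $i_1,\dots,i_k$ such that, with $C_n=\{i_1,\dots,i_n\}$,*
$$\sum_{n=1}^k\omega_\ell(C_n,i_n)\le2\log_2(k+1)\qquad\text{for every }\ell.$$

*Proof.* We choose $i_k,i_{k-1},\dots,i_1$ in this order, starting from $C_k=K$. Let
$$\Phi_n=\sum_{\ell=0}^k2^{\sum_{h>n}\omega_\ell(C_h,i_h)},$$
so that $\Phi_k=k+1$. Since $2^x\le1+x$ on $[0,1]$, the average of $2^{\omega_\ell(C_n,i)}$ over $i\in C_n$ is at most $1+1/n$. Hence some choice of $i_n$ gives $\Phi_{n-1}\le(1+1/n)\Phi_n$. It follows that $\Phi_0\le(k+1)^2$, and this bounds each summand of $\Phi_0$. ∎

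**Theorem 5.** *Let $j$ be an outsider with $k\ge2$ sponsors in any network $G$, and let $m\ge2\lceil\log_2k\rceil+2$. Under every IC, IR, ND and $\epsilon$-safe mechanism, the share of $j$ is at most*
$$96\,\epsilon\,e^{50\epsilon k}\log_2(k+1).$$

*Proof.* Let $K$ be the set of sponsors. A $0$-safe mechanism is $\epsilon$-safe for all $\epsilon>0$, so we may assume $\epsilon>0$. Put $\gamma=e^{10\epsilon}$, $\delta=24\epsilon\gamma^{3k}$ and $\Lambda=2\log_2(k+1)$. If $\delta\ge1$, the bound exceeds $1$ and is trivial. So let $\delta<1$, which implies $\epsilon<1/6$. Define the scales
$$y_\ell=\delta^\ell,\qquad B_\ell=\frac{4\gamma^ky_\ell}{\delta},\qquad t_\ell=\frac{B_\ell}{\delta\Lambda}.$$
Note that $t_{\ell+1}=B_\ell/\Lambda<t_\ell$.

If the flat profile $y_\ell$ is $(C,t_{\ell+1})$-local, set $\omega_\ell(C,i)=0$. Otherwise let $\omega_\ell(C,i)$ be $i$'s reward at this profile in situation $(C,t_\ell)$, divided by $t_{\ell+1}$. By Lemma 1(b), Lemma 4 applies. Take its ordering, put $C_0=\emptyset$, and define
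$$L_{n,\ell}=\gamma^{2n}\Big(B_\ell+t_{\ell+1}\sum_{h\le n}\omega_\ell(C_h,i_h)\Big).$$
Then $B_\ell\le L_{n,\ell}\le2\gamma^{2n}B_\ell$.

We claim that *for each $0\le n\le k$ there is $\ell\le n$ such that some buyer leads at $(y_\ell\mathbf 1,L_{n,\ell})$ in situation $(C_n,t_\ell)$.* For $n=0$ every profile is local, so $\ell=0$ works. Suppose the claim holds for some $n<k$ with scale $\ell$. Write $i=i_{n+1}$ and $C=C_{n+1}$.

**Case 1:** The flat profile $y_\ell$ is $(C,t_{\ell+1})$-local. Apply Lemma 3 in this situation with $y'=y_{\ell+1}=\delta y_\ell$. Some buyer leads at $y_{\ell+1}\mathbf 1$ with level $4\gamma^ky_\ell=B_{\ell+1}\le L_{n+1,\ell+1}$. The claim holds with scale $\ell+1$.

**Case 2:** It is not $(C,t_{\ell+1})$-local. By Lemma 1(b) it is not $(C,t_\ell)$-local either, and there $i$ has reward $\rho=t_{\ell+1}\omega_\ell(C,i)$. We have $y_\ell\le L_{n,\ell}/2$ and
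$$3\epsilon\gamma L_{n,\ell}\le24\epsilon\gamma^{2n+1+k}y_\ell/\delta\le y_\ell.$$
By Lemma 2, buyer $i$ leads at $(y_\ell\mathbf 1,\gamma L_{n,\ell})$ in situation $(C_n,t_\ell)$. In the corresponding profile, the other buyers have their flat valuations. Since $L_{n+1,\ell}>\gamma L_{n,\ell}+\rho$, Lemma 1(c) shows that $i$ leads at $(y_\ell\mathbf 1,L_{n+1,\ell})$ in situation $(C,t_\ell)$. The claim holds with scale $\ell$.

For $n=k$ we obtain a truthful profile on $G$ with $v_j(I)=t_\ell$ and $\mathsf{SW}\le L_{k,\ell}$. The share of $j$ is therefore at most
$$\frac{2\gamma^{2k}B_\ell}{t_\ell}=2\gamma^{2k}\delta\Lambda=96\,\epsilon\,\gamma^{5k}\log_2(k+1).\qquad∎$$

## 4 Mechanisms that Match the Limit

### 4.1 Method

Fix $0<\epsilon\le1/3$. Our mechanism, *Buyout*, runs a welfare-maximising auction among the neighbours and lets the outsiders set a global reserve. A neighbour is compensated for the amount by which her invitations raise her reserve. To keep this affordable, her invitations never raise her reserve above $W_{-i}/\epsilon$. If she is served only because of this cap, she alone supplies a $1-\epsilon$ fraction of $W$.

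All quantities below are computed from the reports.

- **Score $\sigma_j$.** Put $\lambda(d)=\min\{1,\epsilon H_d\}$ for $d\ge1$ and $\lambda(d)=\epsilon$ for $d\le0$. An outsider $j$ who joins and has $d_j$ inviters has weight $\lambda_j=\lambda(d_j)$ and score $\sigma_j=\lambda_jv_j(I)$.
- **Top scores.** $Q$ is the highest score. For any buyer $i$, $Q_{-i}$ is the highest score of an outsider other than $i$, recomputed as if $i$ invited nobody. An empty maximum is $0$.
- **Threshold.** For $i\in R$, let $q_i=\max\{Q_{-i},\min\{Q,W_{-i}/\epsilon\}\}$. Note that $Q_{-i}\le q_i\le Q$.
- **Candidate.** An outsider $j$ is a candidate if $\sigma_j>W$ and $\sigma_j\ge Q_{-j}$.

> **Algorithm 1: Buyout**
>
> 1. Compute an optimal allocation $x^*$ among $R$. For each $i\in R$, compute $q_i$ and $c_i=\max\{W_{-i},Q_{-i}\}$.
> 2. If $W\ge q_i$, *serve* neighbour $i$: she receives $x_i^*$ and pays $c_i-\sum_{h\in R\setminus\{i\}}v_h(x_h^*)$.
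> 3. If $W<q_i$, neighbour $i$ receives no item and the reward $q_i-c_i$.
> 4. If no neighbour is served, order the outsiders by distance from $s$, breaking ties by index. The first candidate receives $I$. She pays the infimum of the bids for $I$ with which she would win, all invitations and all other valuations being fixed.
> 5. All other outsiders get and pay nothing.

If no neighbour is served then $W<Q$, so an outsider with the top score is a candidate and Line 4 is well defined.

### 4.2 Analysis

When $Q>0$, put $\delta_i=1-Q_{-i}/Q$ for $i\in R$.

**Lemma 6.** *Let $j$ have score $Q>0$. If $d_j\le1$, at most one $\delta_i$ is positive, and the corresponding neighbour lies on every path from $s$ to $j$. If $d_j\ge2$, then $\sum_i\delta_i\le1/H_{d_j}\le2/3$. In both cases $\sum_i\delta_i\le\epsilon/\lambda_j$.*

*Proof.* If $d_j\le1$, then $j$ keeps the weight $\epsilon$ as long as she joins. So $\delta_i>0$ only if $i$ lies on every path to $j$. A shortest path contains only one neighbour, so there is at most one such $i$.

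If $d=d_j\ge2$, no single neighbour can stop $j$ from joining. Only her $d$ inviters can have $\delta_i>0$, and each has $\delta_i\le1-H_{d-1}/H_d=1/(dH_d)$. ∎

**Theorem 7.** *Buyout is IC, IR and ND on all networks, for any number of items.*

*Proof.* For **IC** and **IR**, first consider a neighbour $i$. Her report does not affect $c_i$, and her reported valuation does not affect $q_i$. Fix her invitations. If she is served, her utility is the true welfare of $x^*$ minus $c_i$. Otherwise it is $q_i-c_i$. Her true valuation attains the best possible value, $\max\{W,q_i\}-c_i\ge0$. More invitations can only raise $Q$, and hence $q_i$, so inviting everybody is optimal.

Next consider a winning outsider $j$ who raises her bid or invites more buyers. The weights of those who had joined are unchanged, and $Q$ and all $Q_{-i}$ weakly increase. So still no neighbour is served. Since $Q_{-j}$ is unchanged, $j$ remains a candidate. The outsiders preceding her are the same, with the same scores, and none becomes a candidate. Thus she still wins. Her payment is therefore a critical bid that weakly decreases with her invitations, which gives IC and IR.

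For **ND**, a served neighbour pays at least $c_i-W_{-i}\ge0$. An unserved neighbour receives at most
$$q_i-Q_{-i}\le\delta_i\min\{Q,W/\epsilon\}.\tag{1}$$

**Case 1:** $W\ge Q$. All neighbours are served, so there is no deficit.

**Case 2:** $W<Q$ and some neighbour $i$ is served. From $q_i\le W<Q$ we get $\delta_i>0$ and $W_{-i}\le\epsilon W$. If no other $\delta_h$ is positive, no reward is paid. Otherwise Lemma 6 and (1) bound the rewards by $(2/3-\delta_i)Q$. Buyer $i$ pays at least $Q_{-i}-W_{-i}\ge(1-\delta_i-\epsilon)Q$, which covers them.

**Case 3:** No neighbour is served. The winner $w$ pays at least $W/\lambda_w$. Let $j$ have the top score, taking $j=w$ if possible. By Lemma 6 and (1), the rewards total at most $W/\lambda_j$. This settles the case $j=w$.

Otherwise $\sigma_j>\sigma_w\ge Q_{-w}$, so every path to $j$ passes through $w$. Hence $d_j=0$, and some path from $w$ to $j$ contains no neighbour. If any reward is paid, Lemma 6 gives a neighbour on every path to $j$, and hence on every path to $w$. Then $d_w\le1$ and $\lambda_w=\epsilon=\lambda_j$, so the payment covers the rewards. ∎

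**Theorem 8.** *Buyout is $\epsilon$-safe. Every outsider $j$ whom no single other buyer can cut off from $s$ has share at least $(1-\epsilon)\lambda(d_j-1)$. This is at least $(1-\epsilon)\epsilon$, and for $d_j\ge2$ it is at least $(1-\epsilon)\min\{1,\epsilon\ln d_j\}$.*

*Proof.* For every buyer $i\ne j$ we have $Q_{-i}\ge\lambda(d_j-1)v_j(I)$. We follow the three cases above.

In Case 1, $\mathsf{SW}=W\ge Q$. In Case 2, $\mathsf{SW}\ge W-W_{-i}\ge(1-\epsilon)W$ and $W\ge Q_{-i}$. In Case 3, $\mathsf{SW}=v_w(I)\ge\sigma_w>W$, and either $w=j$ or we use $\sigma_w\ge Q_{-w}$. Finally, $H_{d-1}\ge\ln d$ for $d\ge2$. ∎

Suppose $j$ has $k$ sponsors, all of them inviters, with $2\le k\le1/\epsilon$ and $m\ge2\lceil\log_2k\rceil+2$. By Theorems 5, 7 and 8, her best possible share is $\Theta(\epsilon\log k)$.

### 4.3 A Single Outsider with Many Inviters

The factor $e^{50\epsilon k}$ cannot simply be dropped from Theorem 5. The reason is that an inviter can also be compensated by a slightly higher weight in the allocation.

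**Theorem 9.** *Let $0<\epsilon\le1/3$, and consider networks whose only outsider $j$ has $k$ inviters.*

(a) *There is an IC, IR, ND and $\epsilon$-safe mechanism for these networks under which $j$ has share at least $1-\epsilon$ whenever $k\ge c\,\epsilon^{-1}\ln\epsilon^{-1}$, where $c$ is an absolute constant.*

(b) *If $2\le k\le\frac1{100}\epsilon^{-1}\ln\epsilon^{-1}$ and $m\ge2\lceil\log_2k\rceil+2$, every IC, IR, ND and $\epsilon$-safe mechanism gives her share $O(\sqrt\epsilon\log\epsilon^{-1})$.*

*Proof.* Part (b) follows from Theorem 5. For (a), put $\xi=\epsilon/2$, $\mu_0=0$, $\mu_1=\xi$, and
$$\mu_d=\min\{1,\ (1+\xi)\mu_{d-1},\ \mu_{d-1}+1/d\}\qquad(d\ge2).$$
Suppose $d$ neighbours invite $j$, and let $t=v_j(I)$. Inviters have weight $w_i=1+\xi$ and other neighbours have $w_i=1$. In this proof, $x^*$, $W$ and $W_{-i}$ refer to the weighted welfare $\sum_{i\in R}w_iv_i$, which is at least the unweighted welfare.

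Set $q_i=\mu_dt$, except that a sole inviter has $q_i=\min\{\xi t,W_{-i}/\xi\}$. If $W\ge q_i$, neighbour $i$ is served with $x_i^*$ and charged
$$\Big(\max\{W_{-i},q_i\}-\sum_{h\ne i}w_hv_h(x_h^*)\Big)\Big/w_i.$$
Every inviter, served or not, also gets the bonus $b_i=(D_i-D_i')^+$, where
$$D_i=(q_i-W_{-i})^+/w_i,\qquad D_i'=(\mu_{d-1}t-W_{-i})^+.$$
If nobody is served, $j$ receives $I$ and pays $W/\mu_d$. There are no other transfers.

For **IC** and **IR**, note that $W/\mu_d$ is $j$'s critical bid. A neighbour's valuation affects neither $q_i$ nor $b_i$, so reporting it truthfully is optimal as in Theorem 7. Let $f(S)\ge0$ be the decrease in $W_{-i}$ when the items $S$ are removed. The function $g(w)=\max_S\{v_i(S)-f(S)/w\}$ is non-decreasing. An inviter's utility is $b_i+(g(1+\xi)-D_i)^+$. This is at least $(g(1)-D_i')^+\ge0$, her utility when she does not invite $j$.

For **ND**, a served neighbour is charged at least $(q_i-W_{-i})^+/w_i$, which covers any bonus she gets. If anybody is served, then all inviters are, so there is no deficit. Suppose nobody is served. If $d=1$, the only bonus is at most $q_i\le W/\mu_1$. If $d\ge2$, put $\phi=\mu_d/\mu_{d-1}\le1+\xi$. Then each inviter has $D_i\le(\mu_{d-1}t-W_{-i}/\phi)^+$, and so
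$$b_i\le(1-1/\phi)W\le W/(d\mu_d).$$
Thus $j$'s payment covers all $d$ bonuses.

For **welfare**, if $j$ wins then $\mathsf{SW}=t>W$. If all neighbours are served then $\mathsf{SW}\ge W/(1+\xi)$, and $W\ge\mu_dt$ when $d\ge2$. In the remaining case only a sole inviter $i$ is served. Then $W_{-i}\le\xi W$, so $\mathsf{SW}\ge\frac{1-\xi}{1+\xi}W$. Hence the mechanism is $\epsilon$-safe, and the share is at least $1-\epsilon$ once $\mu_k=1$.

Finally, suppose $\mu_k<1$. At most $N=\lfloor\ln(1/\xi)/\ln(1+\xi)\rfloor$ of the steps $2,\dots,k$ multiply $\mu$ by $1+\xi$, and every other step $d$ adds $1/d$. So $\sum_{d=N+2}^k1/d<1$, which gives $k<e(N+2)=O(\epsilon^{-1}\ln\epsilon^{-1})$. ∎

## 5 Combinatorial Auction with Two Items

### 5.1 The Exact Guarantee

For $\epsilon=0$, which is the guarantee in [1], two items are enough, and the failure is not confined to special profiles.

**Definition 3.** Let $m=2$. A neighbour $i$ is *essential* if $W_{-i}<W$. A profile of the neighbours is *generic* if some neighbour is essential and, for each item, the neighbours' values for that item alone are positive and distinct.

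Almost every profile is generic. We use the situations of Section 3 with $K=R$. The next lemma is proved in Appendix A.

**Lemma 10.** *Let $m=2$ and $|R|\ge2$, and let the mechanism be IC and $0$-safe. If $v$ and $v'$ are generic, $v$ is $(C,t)$-local and $W(v')>W(v)$, then $v'$ is $(C,t)$-local.*

**Theorem 11.** *Let $m=2$, let $G$ be any network with $|R|\ge2$, and let $j$ be any outsider. Give all other outsiders the zero valuation. For every IC, IR, ND and $0$-safe mechanism there is $\kappa<\infty$ with the following property: at every generic profile with $W>\kappa$, no reported valuation obtains both items for $j$. In particular, her share is $0$.*

*One can take $\kappa=0$ if payments are never negative, or if the allocation is unchanged when all valuations are scaled by a common positive factor.*

*Proof.* Let $\kappa(C)$ be the infimum of $W(v)$ over generic profiles $v$ that are $(C,t)$-local for all $t$. By Lemma 10, every generic profile with $W>\kappa(C)$ is $(C,t)$-local for all $t$. Clearly $\kappa(\emptyset)=0$.

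Let $i\in C$ and suppose $\kappa(C\setminus\{i\})<\infty$. Choose a generic $v$ with $W(v)>\kappa(C\setminus\{i\})$ in which $i$ is essential. In every situation $(C\setminus\{i\},t)$, the profile is local and $i$ receives a non-empty bundle.

**Case 1:** $v$ is $(C,t)$-local for all $t$. Then $\kappa(C)\le W(v)$.

**Case 2:** $v$ is not $(C,t_0)$-local for some $t_0$. By Lemma 1(b), for all $t>t_0$ it is not $(C,t)$-local and $i$'s reward is at most $t_0$. Add a constant $c>t_0$ to $v_i$ on every non-empty bundle, chosen so that the profile stays generic. By Lemma 1(c), the new profile is $(C,t)$-local for all $t>t_0$. By Lemma 1(b), it is then local for all $t$. So $\kappa(C)\le W(v)+c$.

By induction, $\kappa:=\kappa(R)$ is finite. If payments are never negative, any $c>0$ that keeps the profile generic works in Case 2. Since $W(v)$ can be arbitrarily close to $\kappa(C\setminus\{i\})$, we get $\kappa=0$. If the allocation is invariant under scaling, the set of profiles that are local for all $t$ is closed under scaling, so again $\kappa=0$.

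Now fix a generic profile with $W>\kappa$. Every type $[I:t]$ of $j$ obtains value $0$, so by IC all these types have the same utility. If some report obtained $I$, a type with large $t$ would prefer it. Finally, $\mathsf{SW}=W$ for all $t$, so the share is $0$. ∎

### 5.2 Consequences for MetaMSN-m

MetaMSN-m [1, Alg. 2] runs the classical mechanism on the buyers explored so far, adds the invitees of the losers, and repeats. When nobody can be added, it implements the classical outcome. It then continues with any unsold items.

Apply it to VCG with two items, on a network where three neighbours invite $j$. One of the three loses, so $j$ is always explored, and she wins both items with a high enough bid. The resulting mechanism is $0$-safe [1, Thm. 8]. By Theorem 11, no payment rule makes this allocation rule IC, IR and ND. A failure of IC can also be checked by hand, even without complementarities.

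**Proposition 12.** *MetaMSN-m applied to VCG is not IC, even for two items and unit-demand buyers. Hence [1, Thm. 6] does not hold as stated.*

*Proof.* Let $R=\{a,b,c\}$, and let the only other edges go from $c$ to $j_1$ and $j_2$. Each buyer values a bundle at its best item, as follows.

| | $a$ | $b$ | $c$ | $j_1$ | $j_2$ |
|---|---|---|---|---|---|
| item 1 | 10 | 0 | 3 | 100 | 0 |
| item 2 | 9 | 5 | 0 | 0 | 100 |

Under truthful reports, VCG on $R$ selects $a$ and $b$. Buyer $c$ loses, so $j_1$ and $j_2$ are explored and take both items. Buyer $a$ has utility $0$.

Now let $a$ report $0$ for item 1. VCG on $R$ selects $a$ and $c$, and the loser $b$ has nobody to invite. Buyer $a$ receives item 2 and pays $8-3=5$, so her utility is $4$. ∎

## 6 Conclusion

For general monotone valuations, a deterministic IC, IR and ND mechanism that keeps the neighbourhood guarantee of [1] cannot promise any fraction of an outside buyer's value, however well connected she is. Giving up an $\epsilon$ fraction of the guarantee buys a share of $\Theta(\epsilon\log k)$ when her $k$ sponsors are all inviters, $2\le k\le1/\epsilon$, and there are logarithmically many items or more.

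**Limitation.** The constants in Theorems 5 and 8 are far apart. The bounds need not match when most sponsors reach the buyer indirectly. For $k\gg1/\epsilon$, the mechanism of Theorem 9 handles only one outsider. Theorems 5 and 11 use complementary items and deterministic mechanisms, so they do not cover sub-additive buyers or randomised auctions.

## References

[1] Y. Fang, M. Zhang, J. Liu, B. Khoussainov. Meta-mechanisms for combinatorial auctions over social networks. arXiv:2408.04555, 2024.

[2] B. Li, D. Hao, D. Zhao, T. Zhou. Mechanism design in social networks. AAAI, 2017.

[3] W. Zhang, D. Zhao, H. Chen. Redistribution mechanism on networks. AAMAS, 2020.

[4] H. Liu, X. Lian, D. Zhao. Diffusion multi-unit auctions with diminishing marginal utility buyers. arXiv:2201.08616, 2022.

[5] B. Li, D. Hao, D. Zhao. Incentive-compatible diffusion auctions. IJCAI, 2020.

[6] Y. Guo, D. Hao, B. Li, M. Xiao, B. Khoussainov. Strategyproofness and monotone allocation of auction in social networks. arXiv:2507.14472, 2025.

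[7] X. Li, M. Li, Y. Cao, D. Zhao. Combinatorial diffusion auction design. arXiv:2410.22765, 2024.

[8] X. Zhang, Z. Li, Y. Cao, Y. Huang, H. Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.

[9] K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, North-Holland, 1979.

[10] R. Lavi, A. Mu'alem, N. Nisan. Towards a characterization of truthful combinatorial auctions. FOCS, 2003.

[11] S. Dobzinski, N. Nisan. Multi-unit auctions: beyond Roberts. arXiv:1004.1449, 2010.

[12] L. Blumrosen, S. Dobzinski. Reallocation mechanisms. arXiv:1404.6786, 2014.

[13] S. Hart, A. Mas-Colell. Potential, value, and consistency. *Econometrica* 57, 1989.

## Appendix A: Proof of Lemma 10

Fix the situation $(C,t)$. In a local profile the allocation is optimal for $R$, so every essential buyer receives a non-empty bundle. We call the items $1$ and $2$, and write $v_i(1)$ and $[1:x]$ for $v_i(\{1\})$ and $[\{1\}:x]$.

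**Step 1.** *If $v$ is local, $a$ is essential, and $W(v_a',v_{-a})>W(v)$, then $(v_a',v_{-a})$ is local.*

Choose $\eta>0$ with $W(v_a',v_{-a})>W(v)+2\eta$. On non-empty bundles put $u_a=\max\{v_a+\eta,\,v_a'-\eta\}$. By Lemma 1(a), the profile $(u_a,v_{-a})$ is local. Its welfare exceeds $W(v)+\eta$, so $a$ receives a non-empty bundle $A$ with $u_a(A)=v_a'(A)-\eta$. A second use of Lemma 1(a) proves the step.

Now fix $L>0$. A *list* is a partial profile $v_{-a}$ with $W(v_{-a})<L$. It is *open* if every completion $(v_a,v_{-a})$ with $W>L$ is local. A buyer is *top* on an item in a list if her value for that item is positive and exceeds those of all others in the list.

When two buyers $a,b$ are singled out, $h_1$ and $h_2$ denote the highest values for items 1 and 2 among the remaining neighbours, or $0$ if there are none.

**Step 2.** *Let $v_{-a}$ and $v_{-b}$ be lists taken from the same profile. Suppose $b$ is top in the first and $a$ is top in the second, on the same item. If $v_{-a}$ is open, so is $v_{-b}$.*

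Say the item is 2, and put $x=v_a(2)$ and $y=v_b(2)$. Then $x,y>h_2$ and $x+h_1,\ y+h_1<L$. For small $\eta>0$, consider these profiles, with the remaining valuations fixed.

| valuation of $a$ | valuation of $b$ | $W$ |
|---|---|---|
| $[1:L-y+\eta]$ | $v_b$ | $L+\eta$ |
| $[1:L-y+\eta]$ | $[2:y+\eta]$ | $L+2\eta$ |
| $[1:L-y+2\eta]\vee[2:x-\eta]$ | $[2:y+\eta]$ | $L+3\eta$ |
| $[1:L-y+2\eta]\vee[2:x-\eta]$ | $[1:L-x+5\eta]$ | $L+4\eta$ |
| $v_a$ | $[1:L-x+5\eta]$ | $L+5\eta$ |

By the inequalities above, removing either $a$ or $b$ from any row leaves an optimum below $L$. This gives the stated values of $W$ and shows that both buyers are essential in every row.

The first row is local because $v_{-a}$ is open. Step 1 carries locality down the table. Applied to $b$ in the last row, it shows that every completion of $v_{-b}$ with $W>L+5\eta$ is local. Letting $\eta\to0$ proves the step.

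**Step 3.** *Suppose two lists omit the same buyer $a$ and differ only in the valuation of $b$, who is top on some item in each. If one is open, so is the other.*

As $b$ is top, $h_1+h_2<L$. For small $\eta$, removing $b$ and inserting $a$ with valuation $[1:h_1+\eta]\vee[2:h_2+\eta]$ gives a list in which $a$ is top on both items. Apply Step 2 twice, passing through this list.

**Step 4.** *Call a list regular if, for each item, its values for that item are positive and distinct. If one regular list is open, then all are.*

A *sweep* of item 2 visits the buyers of a regular list in decreasing order of their initial values for item 2. It replaces the valuation of the visited buyer $b$ by $[1:h_1+\eta]\vee[2:\zeta_b]$. Here the $\zeta_b$ are prescribed distinct positive numbers below all initial values for item 2, and $0<\eta\le v_b(2)-h_2$ is as small as we wish.

Buyer $b$ is top on item 2 before the replacement and on item 1 after it. The optimum does not increase, because an allocation in which the new valuation has positive value is worth at most $h_1+v_b(2)$. By Step 3, a sweep does not change whether the list is open. The resulting list is regular. A sweep of item 1 is defined symmetrically.

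Take two regular lists that omit the same buyer. In each, sweep item 2 and then item 1, using very small $\zeta_b$ and $\eta$. We can arrange that both lists become unit-demand, with all values below $L/4$, and rank the buyers in the same order on item 1.

Let $\zeta>0$ be below all values for item 1 in both lists. Visit the buyers in decreasing order of these values, and give the $n$-th buyer the valuation
$$[1:\zeta/n]\vee\Big[2:\frac L4+\frac{nL}{4|R|}\Big].$$
She is top on item 1 before the change and on item 2 after it, and the optimum stays below $3L/4$. Both lists end at the same list. By Step 3, either both were open or neither was.

To change the omitted buyer from $a$ to $b$, take any regular list that omits $a$ and in which $b$ is top, and apply Step 2 with $v_a=v_b$.

**Completing the proof.** Let $a$ be essential in $v$ and let $a'$ be essential in $v'$. Choose $L$ with
$$\max\{W(v),\,W(v'_{-a'})\}<L<W(v').$$
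Both $v_{-a}$ and $v'_{-a'}$ are regular lists. The first is open by Step 1, so the second is open by Step 4. Since $W(v')>L$, the profile $v'$ is local. ∎
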